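# Projection-Free Distance Metric Learning at Rate O(1/T) with Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned Mahalanobis matrix is a valid metric only if it is positive semi-definite (PSD), and enforcing this constraint is the expensive part of stochastic training. The Unified Distance Metric Learning (UDML) algorithm of Wu, Hoi, Zhao and He projects only once, but its $O(\ln T/T)$ guarantee concerns the iterates before that projection, and its output can have constant error. For the same objective and bounded data, we give an algorithm that draws $T$ samples and returns a PSD matrix with error $O(1/T)$ in expectation and $O((1+\ln(1/\delta))/T)$ with probability $1-\delta$. It computes no PSD projection and no eigenvector. For $d\times d$ metrics and $T\ge d$, it uses $O(Td^{\omega-1}\ln^2(2dT))$ exact arithmetic operations, where $\omega\in(2,3]$ is any admissible matrix multiplication exponent. The rate is known; the cost is new. For $\omega<3$ and $T=d^c$ with $1\le c<2$, the cost is polynomially below the best we can obtain from earlier methods. For a fixed set of $n\ge d$ triplets, we also attain the accelerated step count $\tilde O(n+\sqrt{n/\varepsilon})$ at an amortized cost of $\tilde O(d^{\omega-1})$ per step.

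**Keywords:** distance metric learning, stochastic optimization, PSD constraint, fast matrix multiplication

## 1. INTRODUCTION

Retrieval-based image tagging labels a photo with the tags of its nearest neighbors, so its quality depends on the distance used in the search. Wu et al. [23] learn this distance from social images by minimizing a strongly convex, non-smooth objective over the PSD cone. Their stochastic gradient descent (SGD) algorithm postpones the PSD projection until the end. Their main theorem bounds the expected error of a random unprojected iterate by $R^2\ln T/T$.

The factor $\ln T$ has since been removed [11, 16], and the order $1/T$ is optimal for black-box methods [1]. To return a PSD matrix, however, the methods with this rate repeatedly project or compute extreme eigenvectors. Some spend at least $d^2$ operations on every sample, and others need about $\sqrt T$ full projections.

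In this paper, we show that the constraint can be enforced at a cost within logarithmic factors of one batch gradient on the sampled triplets, computed by square matrix products. Our contributions are: (1) an algorithm whose PSD output has error $O(1/T)$ in expectation and in probability (Theorems 1 and 2); (2) an implementation with amortized cost $\tilde O(d^{\omega-1})$ per sample for $T\ge d$, in exact arithmetic (Theorem 1); (3) an accelerated variant for a fixed set of triplets (Theorem 3). At $T=d$ and $\omega=2.372$, the total cost falls from $\tilde O(d^{2.872})$, the best we can derive from earlier methods, to $\tilde O(d^{2.372})$. We claim no gain in running time over those methods for $T\ge d^2$.

Section 2 states the problem, and Section 3 develops and analyzes the algorithm. Section 4 compares costs, Section 5 discusses related work, and Section 6 concludes.

## 2. THE UDML PROBLEM

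### 2.1 Overview of the Problem

We write $\|\cdot\|$ for the Frobenius norm and $[A]_+$ for the projection of a symmetric matrix $A$ onto the PSD cone. As in [23], feature vectors in $\mathbb R^d$ have norm at most $R_1$, and the tag similarities $w_{jk}\ge0$ sum to one. The $i$-th of the $n$ triplets $(x_q,x_+,x_-)$ gives vectors $u_i^+=x_q-x_+$ and $u_i^-=x_q-x_-$. Put

$$B_i=u_i^-u_i^{-\top}-u_i^+u_i^{+\top},\qquad S=\lambda\sum_{j,k}w_{jk}(x_j-x_k)(x_j-x_k)^\top .$$

For $C>0$ and $\lambda\ge0$, the task is

$$\min_{M\succeq0}\ J(M)=\tfrac12\|M\|^2+\langle S,M\rangle+\frac Cn\sum_{i=1}^n\max\{0,1-\langle B_i,M\rangle\}.\tag{1}$$

Let $M^*$ be the minimizer, let $R_0=(4\lambda+8C)R_1^2$, and let $R=\sqrt{2C}+R_0$ be the constant of [23]. Note that $\|S\|+C\|B_i\|\le R_0$.

A *sample* $\xi=(u^+,u^-,v)$ consists of a uniform triplet and a difference $v=x_j-x_k$ drawn with probability $w_{jk}$. Its loss

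$$h(M;\xi)=C\max\{0,1+u^{+\top}Mu^+-u^{-\top}Mu^-\}+\lambda v^\top Mv$$

is convex and $R_0$-Lipschitz, and $J(M)=\frac12\|M\|^2+\mathbb E\,h(M;\xi)$.

We count exact arithmetic operations, comparisons and elementary functions of scalars, and charge $O(d)$ for drawing a sample. We fix any $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. The value $2.372$ is admissible [3]. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Open Challenges

Theorems 2 and 3 of [23] bound $J(M_r)-J(M^*)$ at a random iterate by $R^2\ln T/T$ in expectation, and by $R^2\ln T/(\delta T)$ with probability $1-\delta$. The matrix $M_r$ need not be PSD, and the bounds do not pass to the projected output.

To see this, take $d=2$, $C=1$, $\lambda=0$ and one triplet with $B_1=\mathrm{diag}(-1,1)$. Then $M^*=\mathrm{diag}(0,1)$ and $J(M^*)=1/2$. Started at zero, the algorithm of [23] produces $M_{t+1}=(k_t/t)B_1$, where $k_t$ counts the steps with positive loss. We have $k_1=k_2=1$, and step $t+1$ has positive loss exactly when $2k_t<t$. Hence $k_t=\lfloor t/2\rfloor$ for $t\ge2$. For every $T\ge2$, the output is therefore $\mathrm{diag}(0,s)$ with $s\le1/2$, and its error is $s^2/2+1-s-1/2\ge1/8$.

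The constraint must thus influence training. The challenge is to achieve this without paying for a projection, or even for rewriting a dense matrix, at every step.

## 3. METRIC LEARNING WITHOUT PROJECTIONS

### 3.1 Overview

We use dual averaging [14, 24], whose iterate is a scalar multiple of $[A]_+$ for a running sum $A$ of subgradients. Each step changes $A$ by a matrix of rank at most three, and reads $[A]_+$ only through quadratic forms.

We replace $[A]_+$ by a combination of a few resolvents $(A-\mathrm iyI)^{-1}$, which also change by rank at most three. The sampled vectors can be drawn in advance, since only their scalar coefficients depend on the iterate. Many resolvent updates can therefore be grouped into matrix products.

### 3.2 Replacing the Projection by Resolvents

The degree in the following lemma goes back to Newman [15]. The proof is the trapezoidal rule argument surveyed in [21].

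**Lemma 1.** *Let $0<e\le\Lambda$. There are explicit $c_0\in\mathbb R$, $c_k\in\mathbb C$ and $y_k>0$, with $k=1,\dots,m$ and $m=O(\ln^2(2\Lambda/e))$, such that*

$$r(x)=c_0+\mathrm{Re}\sum_{k=1}^m\frac{c_k}{x-\mathrm iy_k}$$

*satisfies $0\le r(x)-\max\{x,0\}\le e$ on $[-\Lambda,\Lambda]$. Hence every symmetric $A$ with $\|A\|\le\Lambda$ has $r(A)\succeq0$ and $\|r(A)-[A]_+\|\le e\sqrt d$.*

PROOF. By scaling, assume $\Lambda=1$. Let $\theta=\pi^2/\ln(32/e)$ and $y_k=\exp(k\theta)$ for $k\in\mathbb Z$. Let $N$ be the least integer with $Y:=y_N\ge8/e$.

The Fourier transform of $\mathrm{sech}$ is $\pi\,\mathrm{sech}(\pi\,\cdot/2)$. For $x\ne0$ and $s=\ln|x|$, Poisson summation gives

$$\frac{2\theta}\pi\sum_{k\in\mathbb Z}\frac{y_kx^2}{x^2+y_k^2}=\frac{\theta|x|}\pi\sum_{k\in\mathbb Z}\mathrm{sech}(k\theta-s)=|x|\sum_{j\in\mathbb Z}\mathrm{sech}\Big(\frac{\pi^2j}\theta\Big)\exp\Big(-\frac{2\pi\mathrm ijs}\theta\Big).$$

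The terms with $j\neq0$ contribute at most $4\sum_{j\ge1}(e/32)^j\le e/4$ in absolute value.

For $|x|\le1$, the $k$-th term on the left is at most $(2\theta/\pi)\exp(-|k|\theta)$. Dropping the terms with $|k|>N$ therefore costs at most $4/(\pi Y)\le e/4$. Also $|x-xY^2/(x^2+Y^2)|\le Y^{-2}\le e/4$. Since $\max\{x,0\}=(x+|x|)/2$, the function

$$r(x)=\frac e2+\frac{xY^2}{2(x^2+Y^2)}+\frac\theta\pi\sum_{|k|\le N}\frac{y_kx^2}{x^2+y_k^2}$$

has the required accuracy, including at $x=0$. It has the required form, with $m=2N+1$, because

$$\frac x{x^2+y^2}=\mathrm{Re}\frac1{x-\mathrm iy},\qquad\frac{x^2}{x^2+y^2}=1+\mathrm{Re}\frac{\mathrm iy}{x-\mathrm iy}.$$

The matrix statement follows by diagonalizing $A$. □

### 3.3 Maintaining the Resolvents

Consider a process of $T$ rounds, specified by a symmetric matrix $A_0$ and matrices $U_1,\dots,U_T\in\mathbb R^{d\times3}$. In round $t$, a learner is shown $U_t^\top r(A_{t-1})U_t$ and chooses a real diagonal $3\times3$ matrix $\Gamma_t$. Then

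$$A_t=A_{t-1}+U_t\Gamma_tU_t^\top .$$

The next lemma applies the look-ahead technique for dynamic matrix inverses [5, 17] to all poles of $r$ at once.

**Lemma 2.** *Let $1\le b\le\min\{T,d\}$ be an integer, let $p_0,\dots,p_T$ be given real numbers, and suppose the $U_t$ are supplied in blocks of $b$. Then all rounds can be served, and $\sum_{t=0}^Tp_t\,r(A_t)$ can be computed, in $O(mTd^2b^{\omega-3})$ operations. If $A_0\ne0$, a further $O(md^\omega)$ operations suffice for initialization.*

PROOF. We describe the work for one pole $y$. All poles are processed in lockstep.

The matrix $G_t=(A_t-\mathrm iyI)^{-1}$ exists because $A_t$ has real eigenvalues, and $G_t^\top=G_t$. Put

$$P_t=G_{t-1}U_t,\qquad D_t=\Gamma_t(I+U_t^\top P_t\Gamma_t)^{-1}.$$

This $3\times3$ inverse exists, since $\det(I+U_t^\top P_t\Gamma_t)=\det G_{t-1}/\det G_t\ne0$. The Woodbury identity gives

$$G_t=G_{t-1}-P_tD_tP_t^\top .\tag{2}$$

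For an interval $\mathcal I$ of rounds, let $U_{\mathcal I}$ and $P_{\mathcal I}$ be the horizontal concatenations of the $U_t$ and $P_t$, and let $D_{\mathcal I}$ be the block diagonal matrix of the $D_t$.

We define a procedure SERVE$(\mathcal I)$. Its input is $G_{s-1}U_{\mathcal I}$, where $s=\min\mathcal I$. It serves the rounds in $\mathcal I$ and returns $P_{\mathcal I}$ and $D_{\mathcal I}$.

- If $\mathcal I=\{t\}$, the input is $P_t$. We form $U_t^\top P_t$ and combine these matrices over the poles, together with $c_0U_t^\top U_t$, to obtain $U_t^\top r(A_{t-1})U_t$. We then receive $\Gamma_t$ and compute $D_t$. This costs $O(d)$ per pole.
- Otherwise, we split $\mathcal I$ into consecutive halves $\mathcal I_1,\mathcal I_2$ and call SERVE$(\mathcal I_1)$. We then compute
$$G_{s-1}U_{\mathcal I_2}-P_{\mathcal I_1}D_{\mathcal I_1}\big(P_{\mathcal I_1}^\top U_{\mathcal I_2}\big).$$
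By (2), this is the correct input for SERVE$(\mathcal I_2)$, which we call next.

If $|\mathcal I|=l\le d$, the products in the second case split into $O(d/l)$ square products of order $l$, and cost $O(dl^{\omega-1})$. A call on $b$ rounds thus costs $O\big(\sum_{j\ge0}2^jd(b/2^j)^{\omega-1}\big)=O(db^{\omega-1})$, because $\omega>2$.

We store $G$ explicitly only between blocks. Forming the input of a block and updating $G$ by (2) each cost $O((d/b)^2b^\omega)=O(d^2b^{\omega-2})$. Equation (2) also gives

$$\sum_{t=0}^Tp_tG_t=\Big(\sum_{t=0}^Tp_t\Big)G_0-\sum_{s=1}^T\Big(\sum_{t\ge s}p_t\Big)P_sD_sP_s^\top ,$$

so the weighted sum needs one more such product per block. There are at most $2T/b$ blocks, which proves the main bound.

Finally, $G_0=(\mathrm i/y)I$ if $A_0=0$. Otherwise $G_0=(A_0+\mathrm iyI)(A_0^2+y^2I)^{-1}$, and a positive definite matrix can be inverted in $O(d^\omega)$ operations [19]. □

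### 3.4 Algorithm

Let $W_t=t(t+1)/2$ and $\eta=1/(3T(T+1))$.

```
Algorithm 1: Dual averaging with resolvents
INPUT: parameters C, λ, R_0 and the number of samples T
Take r from Lemma 1 with Λ = R_0 W_T and e = η R_0 / √d
Set A_0 = 0
for t = 1, ..., T do
    Take an independent sample ξ_t and set U_t = (u⁺, u⁻, v)
    Define M_t = r(A_{t-1}) / W_t          (not formed explicitly)
    Set χ = 1 if 1 + u⁺ᵀ M_t u⁺ − u⁻ᵀ M_t u⁻ > 0, and χ = 0 otherwise
    Set Γ_t = −t · diag(Cχ, −Cχ, λ)
    Define A_t = A_{t-1} + U_t Γ_t U_tᵀ    (not formed explicitly)
end for
OUTPUT: M̄ = Σ_t (t / W_T) M_t
```

The loop and the output are computed by Lemma 2, with $p_{t-1}=t/(W_tW_T)$ and $p_T=0$. Drawing samples early changes only the order of the computation: $M_t$ is still a function of $\xi_1,\dots,\xi_{t-1}$.

### 3.5 Convergence Analysis

We begin with a bound that holds for every sequence of samples. It is the dual averaging argument with the weights of [11], adjusted for the error of $r$. We use the inequality

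$$\|[A+E]_+\|\le\|[A]_++E\|\tag{3}$$

for symmetric $A$ and $E$. It holds because the left side is the distance from $A+E$ to the negative semi-definite cone, which contains $A-[A]_+$.

**Lemma 3.** *Let $f_t(M)=\frac12\|M\|^2+h(M;\xi_t)$. Every $M_t$ is PSD, and*

$$\sum_{t=1}^Tt\,\big(f_t(M_t)-f_t(M^*)\big)\le R_0^2T .$$

PROOF. The matrix $Z_t=-U_t\Gamma_tU_t^\top/t$ is a subgradient of $h(\cdot\,;\xi_t)$ at $M_t$. We have $\|Z_t\|\le R_0$ and $A_t=-\sum_{s\le t}sZ_s$, so $\|A_t\|\le R_0W_t\le\Lambda$. Let $N_t=[A_{t-1}]_+/W_t$. Then $\|N_t\|\le R_0$, and Lemma 1 gives $M_t\succeq0$ and $\|M_t-N_t\|\le\eta R_0$.

Put $\Psi_0=0$ and $\Psi_t=\|[A_t]_+\|^2/(2W_t)$. By (3),

$$\Psi_t\le\frac{\|W_tN_t-tZ_t\|^2}{2W_t}\le\frac{W_t}2\|N_t\|^2-t\langle Z_t,N_t\rangle+\frac t{t+1}R_0^2 .$$

For $t\ge2$, since $W_{t-1}=W_t-t$,

$$\Psi_{t-1}=\frac{W_t^2}{2W_{t-1}}\|N_t\|^2\ge\frac{W_t+t}2\|N_t\|^2 .$$

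The resulting inequality also holds for $t=1$, where $N_1=0$. Therefore

$$t\big(\langle Z_t,N_t\rangle+\tfrac12\|N_t\|^2\big)\le\Psi_{t-1}-\Psi_t+\frac t{t+1}R_0^2 .$$

Moreover,

$$\Psi_T=\max_{M\succeq0}\big\{\langle A_T,M\rangle-\tfrac{W_T}2\|M\|^2\big\}\ge-\sum_tt\big(\langle Z_t,M^*\rangle+\tfrac12\|M^*\|^2\big).$$

Summing over $t$, we obtain

$$\sum_tt\big(\langle Z_t,N_t-M^*\rangle+\tfrac12\|N_t\|^2-\tfrac12\|M^*\|^2\big)\le R_0^2(T-\tfrac12).$$

Replacing $N_t$ by $M_t$ increases each bracket by at most $(2\eta+\eta^2/2)R_0^2\le3\eta R_0^2$. It thus increases the sum by at most $3\eta W_TR_0^2=R_0^2/2$. The subgradient inequality at $M_t$ completes the proof. □

We can now bound the error and the cost of the output.

**Theorem 1.** *Under the assumptions of Section 2.1, for every $T\ge1$, Algorithm 1 returns $\bar M\succeq0$ with*

$$\mathbb E\,J(\bar M)\le J(M^*)+\frac{2R_0^2}{T+1}.$$

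*It can be executed in $O\big(Td^2\min\{T,d\}^{\omega-3}\ln^2(2dT)\big)$ operations. For $T\ge d$, this is $O\big(Td^{\omega-1}\ln^2(2dT)\big)$.*

PROOF. Let $\Delta_t=J(M_t)-J(M^*)$. Since $\xi_t$ is independent of $M_t$, Lemma 3 gives $\mathbb E\sum_tt\Delta_t\le R_0^2T$. The output is a convex combination of PSD matrices, and by convexity

$$J(\bar M)-J(M^*)\le\frac1{W_T}\sum_tt\Delta_t .\tag{4}$$

This proves the error bound. Since $\Lambda/e=O(T^4\sqrt d)$, we have $m=O(\ln^2(2dT))$. The cost follows from Lemma 2 with $b=\min\{T,d\}$. □

With $b=1$, the algorithm needs neither look-ahead nor fast multiplication, and costs $O(d^2\ln^2(2dT))$ per sample.

Because the iterates are feasible, the variance of each step is controlled by its error, as in [10]. This replaces the factor $1/\delta$ of [23] by a logarithm.

**Theorem 2.** *In the setting of Theorem 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

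$$J(\bar M)\le J(M^*)+\frac{4R_0^2\,(1+2\ln(1/\delta))}{T+1}.$$

PROOF. Let $\zeta_t=\Delta_t-(f_t(M_t)-f_t(M^*))$. Given $\xi_1,\dots,\xi_{t-1}$, this variable has mean zero and lies in an interval of length $2R_0\|M_t-M^*\|$. Since $M_t\succeq0$, strong convexity gives $\|M_t-M^*\|^2\le2\Delta_t$.

With $\theta=1/(2R_0^2T)$, Hoeffding's lemma yields

$$\mathbb E[\exp(\theta t\zeta_t)\mid\xi_1,\dots,\xi_{t-1}]\le\exp(\theta^2t^2R_0^2\Delta_t)\le\exp(\theta t\Delta_t/2).$$

Hence $\mathbb E\exp\big(\theta\sum_tt(\zeta_t-\Delta_t/2)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tt\zeta_t\le\tfrac12\sum_tt\Delta_t+2R_0^2T\ln(1/\delta).$$

Adding Lemma 3 gives $\sum_tt\Delta_t\le2R_0^2T(1+2\ln(1/\delta))$, and (4) finishes the proof. □

### 3.6 Acceleration on a Fixed Set of Triplets

When the budget exceeds $n$ samples, reusing triplets gives a rate faster than $1/T$. Lemma 2 keeps the steps cheap in this regime as well.

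**Theorem 3.** *Under the assumptions of Section 2.1, suppose $S$ is given as a matrix. Let $0<\varepsilon\le R^2$, $0<\delta<1/2$ and $\ell=\ln(dnR^2/(\varepsilon\delta))$. There is an algorithm, computing no PSD projection or eigenvector, that returns $M\succeq0$ with $J(M)\le J(M^*)+\varepsilon$ with probability at least $1-\delta$. It samples $O\big((n+R_0\sqrt{n/\varepsilon})\,\ell^2\big)$ triplets and uses*

$$O\Big(\Big(1+\frac{R_0}{\sqrt{n\varepsilon}}\Big)(n+d)\,d^{\omega-1}\ell^4\Big)$$

*operations.*

The algorithm and its proof are given in the Appendix.

## 4. COMPARISON OF COSTS

The table lists the cost of reaching error $O(R_0^2/T)$ from samples, for $T\ge d$ and up to logarithmic factors. The entries for earlier methods are our own accounting on problem (1). We allow them fast multiplication and low-rank updates.

| Method | Spectral computations | Operations |
|---|---|---|
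| SGD of [23] | one projection | at least $d^2$ per step; output may not converge |
| Projected SGD [11] with eigendecomposition updates [8] | $T$ projections | $Td^2$ |
| SGD with few projections [6, 13] | $T$ extreme eigenvectors | at least $Td^2$ |
| Accelerated mini-batch SGD [7] on the smoothed hinge loss | $\sqrt T$ projections | $Td^{\omega-1}+\sqrt T\,d^\omega$ |
| **Algorithm 1** | **none** | $Td^{\omega-1}$ |

For $d\le T\le d^2$, the gain over the best convergent alternative in the table is $\min\{d^{3-\omega},d/\sqrt T\}$. In this regime there are fewer samples than entries in the metric. For $T\ge d^2$, large mini-batches match our bound, and rectangular multiplication algorithms can make them faster.

Theorem 3 gives a similar gain, $\min\{d^{3-\omega},d/\sqrt n\}$, when $d\le n\le d^2$ and $\varepsilon\le R_0^2/n$. The comparison there is with accelerated variance reduction [2, 18], using either eigendecomposition updates or mini-batches of size $\sqrt n$.

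## 5. RELATED WORK

### 5.1 Stochastic Strongly Convex Optimization

With exact projections, the rate $O(1/T)$ was obtained in [11, 16], and tail bounds of the order in Theorem 2 in [9]. Zhu, Zhang and Xia [26] recently obtained the leading constant $\pi^2/8$ for optimally averaged projected subgradient descent. Our constant is $2$, as in [11], so we do not improve the error per sample. The step count in Theorem 3 is that of Shalev-Shwartz and Zhang [18], and a black-box lower bound of this order is proved in [22]. Our contribution is the cost at which these guarantees are achieved over the PSD cone.

The closest work aims to reduce projections. Mahdavi et al. [13] use one projection and obtain $O(\ln T/T)$. Chen et al. [6] use $O(\ln T)$ projections, obtain $O(1/T)$, and apply their method to metric learning. Both need a subgradient of the constraint at every step, which here means an extreme eigenvector. Zhang et al. [25] use $O(\ln T)$ projections but require smoothness. For non-smooth convex problems, Thekumparampil et al. [20] reduce the number of projections to the square root of the number of gradients. These methods handle general constraint sets, whereas ours uses the PSD cone and the low rank of the samples.

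### 5.2 Updating Matrix Functions

Low-rank updates of rational matrix functions were studied by Bernstein and Van Loan [4]. The speed-up of inverse maintenance by look-ahead is due to Sankowski and Mucha [17] and was developed further in [5]. Lemmas 1 and 2 adapt these ideas and those of [15, 21]. We are not aware of earlier work that combines them to enforce a PSD constraint in stochastic optimization.

## 6. CONCLUSIONS

We gave an algorithm for the UDML objective whose output is a valid metric with error $O(1/T)$. For $T\ge d$, its amortized cost is $\tilde O(d^{\omega-1})$ per sample, and the same technique applies to an accelerated finite-sum method. Our bounds count exact arithmetic operations, and the polynomial gains rely on fast matrix multiplication. Finite-precision behavior and practical performance remain to be studied.

## Appendix: Proof of Theorem 3

We follow the scheme of [12, 18]: smooth the loss, accelerate proximal steps, and solve each step by dual coordinate ascent. We give the details because the coordinate steps see only $r(A)$, and not $[A]_+$.

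**Smoothing.** Let $\gamma=\varepsilon/C$ and

$$q(a,s)=a(1-s)-\tfrac\gamma2a^2,\qquad\varphi(s)=\max_{a\in[0,1]}q(a,s).$$

Let $F$ be the objective (1) with each hinge term replaced by $\varphi(\langle B_i,M\rangle)$. Then $J-\varepsilon/2\le F\le J$, so it suffices to minimize $F$ over the PSD cone to accuracy $\varepsilon/2$.

Let $M^\circ$ be that minimizer. Strong convexity and the Lipschitz bound give

$$\tfrac12\|M^\circ\|^2\le F(0)-F(M^\circ)\le R_0\|M^\circ\|-\tfrac12\|M^\circ\|^2 .\tag{5}$$

Thus $\|M^\circ\|\le R_0$. Let $\Pi$ denote rescaling into the ball of radius $R_0$. Set

$$\nu=\max\Big\{1,\frac{R_0^2}{n\varepsilon}\Big\},\quad\kappa=\nu-1,\quad\tau=\nu^{-1/2},\quad\eta=\frac{\varepsilon\delta}{224\,n\nu^2R^2}.$$

**Inner loop.** Given a symmetric $Y$ with $\|Y\|\le R_0$, let $H(M)=F(M)+\frac\kappa2\|M-Y\|^2$, with minimum $H^*$ over the PSD cone. For $\alpha\in[0,1]^n$, define

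$$A(\alpha)=\kappa Y-S+\frac Cn\sum_i\alpha_iB_i,\qquad M(\alpha)=\frac{[A(\alpha)]_+}\nu,$$

$$Q(\alpha)=\frac Cn\sum_i\Big(\alpha_i-\frac\gamma2\alpha_i^2\Big)-\frac{\|[A(\alpha)]_+\|^2}{2\nu}+\frac\kappa2\|Y\|^2 .$$

If each $\varphi(\cdot)$ in $H$ is replaced by $q(\alpha_i,\cdot)$, the minimum over the PSD cone is $Q(\alpha)$ and is attained at $M(\alpha)$. Hence $Q(\alpha)\le H^*$. With $s_i=\langle B_i,M(\alpha)\rangle$, the duality gap is

$$g(\alpha)=H(M(\alpha))-Q(\alpha)=\frac Cn\sum_i\big(\varphi(s_i)-q(\alpha_i,s_i)\big).$$

We always have $\|A(\alpha)\|\le\nu R_0$, and so $\|M(\alpha)\|\le R_0$. Take $r$ from Lemma 1 with $\Lambda=\nu R_0$ and $e=\nu\eta R_0/\sqrt d$.

Start at $\alpha=0$ and perform $t_0=\lceil2n\ln(1/\eta)\rceil$ steps. Each step draws $i$ uniformly, computes $\tilde s=\langle B_i,r(A(\alpha))\rangle/\nu$ and the maximizer $\beta\in[0,1]$ of $q(\cdot,\tilde s)$, and increases $\alpha_i$ by $\sigma=(\beta-\alpha_i)/2$. The loop returns $M'=\Pi(r(A(\alpha))/\nu)$, which is PSD.

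By (3) and $R_0^2/(\nu n^2)\le C\gamma/n$, one step changes $Q$ by at least

$$\frac Cn\Big(q(\alpha_i+\sigma,s_i)-q(\alpha_i,s_i)-\frac\gamma2\sigma^2\Big)=\frac C{2n}\big(q(\beta,s_i)-q(\alpha_i,s_i)\big).$$

The choice of $\beta$ gives $q(\beta,s_i)\ge\varphi(s_i)-|s_i-\tilde s|$, and Lemma 1 gives $C|s_i-\tilde s|\le\eta R_0^2$. Write $g_t$ for the gap and $\rho_t=H^*-Q$ after $t$ steps. Averaging over $i$,

$$\mathbb E\rho_{t+1}\le\mathbb E\rho_t-\frac{\mathbb Eg_t-\eta R_0^2}{2n}.\tag{6}$$

We have $0\le\rho_t\le g_t$ and $g_0\le C+R_0^2\le R^2$. Iterating (6) gives $\mathbb E\rho_{t_0}\le2\eta R^2$. Applying (6) to one further hypothetical step gives $\mathbb Eg_{t_0}\le(4n+1)\eta R^2$.

Finally, $\|M'-M(\alpha)\|\le\eta R_0$, and $H$ is $2\nu R_0$-Lipschitz on the ball. Therefore

$$\mathbb E[H(M')-H^*]\le(4n+1+2\nu)\eta R^2\le7n\nu\eta R^2 .\tag{7}$$

**Outer loop.** Start at $M=V=0$. Each stage sets $Y=(M+\tau V)/(1+\tau)$, runs the inner loop to get $M'$, and sets

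$$\tilde V=M+(M'-M)/\tau,\qquad V'=\Pi(\tilde V).$$

The next stage starts from $(M',V')$. The matrices $M$, $V$ and $Y$ stay in the ball. Define

$$\Phi=F(M)-F(M^\circ)+\tfrac12\|V-M^\circ\|^2,$$

and define $\Phi'$ likewise from $(M',V')$. By (5), initially $\Phi\le R_0^2$.

Let $P$ be the PSD minimizer of $H$ and let $\iota=H(M')-H^*$, so that $\iota\ge\frac\nu2\|M'-P\|^2$. Let $N=\tau M^\circ+(1-\tau)M$. We have $N-M'=\tau(M^\circ-\tilde V)$ and

$$\|N-P\|^2\ge(1-\tfrac\tau2)\|N-M'\|^2-(\tfrac2\tau-1)\|M'-P\|^2 .$$

Using $\nu\tau^2=1$, $H\ge F$ and $\|V'-M^\circ\|\le\|\tilde V-M^\circ\|$, we get

$$H(N)-F(M^\circ)\ge H^*+\tfrac\nu2\|N-P\|^2-F(M^\circ)\ge(1-\tfrac\tau2)\Phi'-\tfrac2\tau\iota .$$

In the other direction, $N-Y=\tau\big(M^\circ-\frac{V+\tau M}{1+\tau}\big)$ and $\kappa\tau^2=1-\tau^2$. Convexity of the squared norm gives

$$\tfrac\kappa2\|N-Y\|^2\le\tfrac{1-\tau}2\big(\|V-M^\circ\|^2+\tau\|M-M^\circ\|^2\big).$$

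Strong convexity gives

$$F(N)\le\tau F(M^\circ)+(1-\tau)F(M)-\tfrac{\tau(1-\tau)}2\|M-M^\circ\|^2 .$$

Adding these two inequalities yields $H(N)-F(M^\circ)\le(1-\tau)\Phi$. Combining the two directions, we obtain

$$\Phi'\le(1-\tau/2)\Phi+4\iota/\tau .$$

Run $K=\lceil2\sqrt\nu\ln(4R^2/(\varepsilon\delta))\rceil$ stages. By (7),

$$\mathbb E\Phi\le\exp(-\tau K/2)R_0^2+56\,n\nu^2\eta R^2\le\varepsilon\delta/2 .$$

Markov's inequality gives $F(M)-F(M^\circ)\le\varepsilon/2$ with probability at least $1-\delta$.

**Cost.** The indices of an inner loop can be drawn in advance. The loop is then an instance of Lemma 2 with $A_0=\kappa Y-S$, $U_t=(u_i^+,u_i^-,0)$, $\Gamma_t=(C\sigma/n)\,\mathrm{diag}(-1,1,0)$, and all weight $p$ on the last matrix.

Since $\nu\le R^2/\varepsilon$, we have $m=O(\ell^2)$, $t_0=O(n\ell)$ and $K=O(\sqrt\nu\,\ell)$. With $b=\min\{t_0,d\}$, each stage costs $O(m(t_0+d)d^{\omega-1})$. Both bounds of the theorem follow from $\sqrt\nu\le1+R_0/\sqrt{n\varepsilon}$. □
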